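\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,enumerate}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\eps}{\epsilon}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Expt}{\mathbb{E}}
\newcommand{\Ind}{\mathbb{I}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\Good}{\mathcal{G}}
\newcommand{\var}{\operatorname{var}}

\title{\bf Decoding Near Capacity on a Planar Mesh\\ with Polylogarithmic Traffic per Wire}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The cost of a fully parallel decoder lies largely in its wires. Stochastic decoders reduce each message to a stream of single bits, but the streams still have to cross the chip. For known decoders that operate within $\eps$ of capacity, the available bounds on the distance traveled by their messages, per decoded bit, are polynomial in $1/\eps$. We show that a polylogarithmic amount suffices. For every binary memoryless symmetric channel and every small $\eps$, there is a linear code with gap to capacity and block error probability at most $\eps$ that can be decoded on a square mesh with one channel output per site. Each link between neighboring sites carries $O(\log^{16}(1/\eps))$ bits in total, on a fixed schedule. As in the information-friction model, computation inside a site is not charged; for general channels it is quasi-polynomial in $1/\eps$. For the erasure channel we also account for computation, and obtain a Boolean decoding circuit of polylogarithmic area per bit. Together with a lower bound of Grover, our result shows that the information friction of decoding on the binary symmetric channel is $\log^{\Theta(1)}(1/\eps)$ per bit. The codes are obtained by a probabilistic argument, and the decoder takes at least $1/\eps$ sequential steps.
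\end{abstract}

\section{Introduction}

A fully parallel decoder gives every channel output its own place on a chip and passes messages between these places. Codes that operate close to capacity are long, and their parity checks usually join bits that lie far apart. As a result, wires account for much of the area and power of such decoders.

Several techniques reduce this cost, including bit-serial message passing~\cite{DCK}, split check nodes~\cite{MTB}, and stochastic decoding~\cite{GR}. Our starting point is the work of Noorshams and Iyengar~\cite{NI}. They ask how many bits a stochastic decoder must send along each edge of a factor graph in order to approximate the sum-product algorithm. They also stress that a parity check can be divided into parts without loss, which shortens wires. All of these techniques lower the cost of a given graph. They do not say how the cost must grow as the code approaches capacity.

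That question has been studied in Thompson's circuit model~\cite{Th} and in Grover's information-friction model~\cite{Gr}, which charges each message its length times the distance it travels. The published general lower bounds grow slowly. They are of order $\sqrt{\log(1/P_e)}$ per bit at error probability $P_e$~\cite{Gr}, and $\sqrt{\log n}$ per bit at block length $n$~\cite{BK1}. The constructions are far more expensive. Direct implementations of almost all randomly drawn capacity-approaching LDPC codes need area $\Omega(n^2)$~\cite{BK2}. Polar codes can be decoded on a mesh with energy about $n^{3/2}$~\cite{BK3}, and recent mesh decoders for expander codes are measured against the same order~\cite{Bl}. A gap $\eps$ to capacity requires $n=\Omega(\eps^{-2})$~\cite{PPV}, so a total cost of $n^{3/2}$ is at least of order $1/\eps$ per bit. To our knowledge, no upper bound smaller than a power of $1/\eps$ has been published, even for the erasure channel.

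Must the wiring cost per bit grow polynomially as the gap closes? Or can capacity be approached with short wires that carry few bits? We prove that the second alternative holds. For every binary memoryless symmetric channel, we give a decoder that uses only nearest-neighbor links, each of which carries polylogarithmically many bits during the entire decoding. This statement counts communication only. For the erasure channel, the number of gates per bit is polylogarithmic as well.

The construction is a recursive code with successive decoding, in the tradition of polar codes~\cite{Ar}. The closest earlier work uses large random kernels~\cite{FHMV,GRY} and prunes bits that have already polarized~\cite{WD}; Wang~\cite{Wa} combines the two. We borrow both ideas. We also use a random kernel as a source of incremental redundancy, as in inter-frame coding~\cite{ZM}, and we combine shifted copies of a block, as in~\cite{HU}. The analyses of large kernels lose at least a constant factor at every level of the recursion, which is too much for our purpose. The ingredient that we add is to overlap consecutive decoding stages of the same block. This makes the loss per level additive.

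Section~\ref{sec:setup} describes the model. Section~\ref{sec:results} presents the code, the decoder and its layout, and then states Theorems~\ref{thm:main} and~\ref{thm:bec}. These are proved in Section~\ref{sec:proof}, with two lemmas deferred to the appendices.

\section{Background and Problem Setup}
\label{sec:setup}

Logarithms are to base two, $\|\cdot\|_2$ is the $L^2$ norm of a random variable, and the distance between two laws is total variation distance.

\subsection{Channels and Codes}

A binary memoryless symmetric (BMS) channel has an involution on its outputs that exchanges the output laws of the inputs $0$ and $1$. Examples are the binary symmetric, binary erasure and binary-input Gaussian channels. With a uniform input $X$ and output $Y$, the capacity is $C=1-H(X\mid Y)$. The block error probability of a code refers to a uniformly chosen codeword.

\subsection{The Cost of Moving Bits}

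Let $n=L^2$. A \emph{mesh decoder} consists of the sites of an $L\times L$ grid, with a link between each pair of neighboring sites. Every site receives one channel output and must eventually estimate the corresponding code bit. Bits are sent over the links one after another, and the link and direction of each transmission are fixed in advance. Each transmitted bit is a function of what the sending site has received so far. The \emph{traffic} of a link is the total number of bits that it carries.

The sum of the traffic over all links is the number of bit-meters in the fixed-message-length model of Grover~\cite{Gr}. For the binary symmetric channel with crossover probability $p\in(0,1/2)$, Theorem~1 of~\cite{Gr} shows that a decoder with sufficiently small block error probability $P_e$ spends at least
\begin{equation}\label{eq:grover}
\frac{1}{48\sqrt2}\,\sqrt{\frac{\log(1/(10P_e))}{\log(1/(2p))}}
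\end{equation}
bit-meters per information bit.

To charge for computation as well, we use acyclic circuits of two-input Boolean gates laid out as in~\cite{Th}. Gates occupy grid points, and wires follow edge-disjoint grid paths that may cross. The \emph{area} is that of a square containing the layout. Up to a constant, it bounds both the number of gates and the total length of the wires.

\subsection{Successive Decoding with Random Checks}
\label{sec:idea}

This subsection is informal and is not used in the proofs. Suppose that a binary vector $V$ has posterior distribution $Q$, and that random parity checks of $V$ are revealed one at a time. Let $d=-\log Q(V)$. Roughly the first $d$ checks look like fair coins, after which $V$ is determined and the remaining checks are predictable. We call $d$ the \emph{deficit}. Checks that surely come before the threshold can be made constraints of the code without wasting rate. Checks that surely come after it can be ignored. Only the uncertain checks need to be combined with those of other parts of the chip.

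A square of side $\ell$ has $O(\ell)$ links on its boundary, so it can export only about $\ell$ uncertain checks. Now merge $q^2$ squares into one of side $q\ell$. The usual recursion groups each uncertain check with its $q^2-1$ counterparts. The deficit of the group fluctuates on the scale $q$, which leaves $Kq$ uncertain checks for some $K>1$. After $j$ levels, the number of checks exceeds the perimeter by the factor $K^j$.

We avoid this factor as follows. Consecutive groups turn out to have almost equal deficits. We may therefore reveal the checks of many groups at once, starting each group $q$ steps after its predecessor. At any step, the number of groups that are still below their threshold is the deficit divided by $q$, up to a fixed shift and an error of order one. The deficit is thus rescaled and written in unary, much as stochastic computation represents a number by a count of bits. Summing this count over $q^2$ independent squares restores the original standard deviation, plus $O(q)$.

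\section{Algorithm and Main Results}
\label{sec:results}

Throughout, $\eps$ is smaller than a suitable absolute constant. We set
\begin{equation}\label{eq:par}
\lambda=\lceil 8\log(1/\eps)\rceil,\quad \delta=2^{-\lambda},\quad W=\lceil\lambda^{3/2}\rceil,\quad \Delta=c_0W^3,\quad q=W\Delta,\quad A=qW,
\end{equation}
where $c_0$ is a large absolute even integer. Let $J$ be the least integer such that $L:=q^J\ge 11AW/\eps$. Then $L\le\eps^{-1}\lambda^{O(1)}$ and $J\le\lambda/\log\lambda$.

\subsection{The Proposed Code and Decoder}
\label{sec:alg}

For $0\le j\le J$, partition the mesh into squares of side $q^j$, called \emph{blocks of level $j$}. A block of positive level has $q^2$ \emph{children}, arranged in rows numbered $0,\dots,q-1$. The row number of a child is its \emph{offset}.

\paragraph{The code.}
Place a word $X\in\F_2^n$ on the mesh. Every block of level $j$ has a list of \emph{stages} $V_1,\dots,V_{T_j}$. These are binary vectors, possibly empty, that depend linearly on the bits in the block. We write $n_i$ for the length of $V_i$. At level $0$ we have $T_0=1$, and $V_1$ is the bit at the site.

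Each stage has an invertible matrix $G_i$ and an integer $m_i$. They are the same for all blocks of a level and are chosen in Section~\ref{sec:parta}. Let $Z_i=G_iV_i$. For $1\le r\le n_i$, the bit $Z_i(r)$ is
\[
\text{\emph{frozen} if } r\le m_i-A,\qquad
\text{\emph{live} if } m_i-A<r\le m_i+A,\qquad
\text{\emph{free} otherwise.}
\]
Position $r$ of stage $i$ is assigned to the time
\begin{equation}\label{eq:round}
t=r-m_i+A+q(i-1).
\end{equation}
\emph{Round $t$} of the block is the list of live bits assigned to time $t$. A round has at most one bit from each stage and at most $2A/q=2W$ bits in all.

A block of level $j+1$ has $T_{j+1}=qT_j+2A$ stages. Its stage $t$ is the concatenation, over its children, of round $t-o$ of the child, where $o$ is the child's offset. Every live bit of a child appears in exactly one stage of the parent, and
\begin{equation}\label{eq:size}
n_i\le 2Wq^2,\qquad T_j\le 5Wq^j .
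\end{equation}
The \emph{constraints} of the code are the frozen bits of all blocks, together with the live bits of the single block of level $J$. The decoder knows their values.

\paragraph{The decoder.}
Every block has a processor, which receives its rounds in order from its parent. Before each round, it gives the parent a \emph{prediction}, that is, a Bernoulli distribution for each bit of that round. The top processor reads its rounds from the constraints.

Each processor makes decisions $\widehat V_1,\widehat V_2,\dots$ with the help of product distributions $Q_1,Q_2,\dots$ on its stages. At level $0$, the distribution $Q_1$ is the posterior of the bit given its channel output, rounded to the nearest multiple of $\delta^2$. At higher levels, the processor delivers $\widehat V_1,\dots,\widehat V_{i-1}$ to its children as their rounds, and $Q_i$ is the product of their predictions for the bits of $V_i$.

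Starting from $s_0=0$, stage $i$ is treated as follows.
\begin{enumerate}
\item The \emph{window} of the stage is the set of integers $r$ with $-2\Delta<r-m_i-s_{i-1}\le2\Delta$.
\item A bit $Z_i(r)$ before the window is predicted by a fair coin. A bit in the window is predicted by its conditional law given $Z_i(1),\dots,Z_i(r-1)$ when $V_i\sim Q_i$, rounded to the nearest multiple of $\delta^2$. A fair coin is used if the condition has probability zero.
\item At the end of the window, let $\widehat V_i$ maximize $Q_i$ among the vectors that agree with the frozen and received bits of $Z_i$. Each later bit is predicted to equal $(G_i\widehat V_i)(r)$ with certainty.
\item Let $s_i$ be the integer nearest to $-\log Q_i(\widehat V_i)-m_i$ subject to $|s_i|\le A/2$ and $|s_i-s_{i-1}|\le\Delta$. If $Q_i(\widehat V_i)=0$, take the largest such integer.
\end{enumerate}
Ties are broken by a fixed rule. Because of the limits in step 4, every window lies within the live range of its stage, whatever the inputs. By~\eqref{eq:round}, window $i$ occupies the times
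\begin{equation}\label{eq:gap}
\tau_i-2\Delta<t\le\tau_i+2\Delta,\qquad \tau_i:=s_{i-1}+A+q(i-1),\qquad \tau_{i+1}-\tau_i\ge q-\Delta .
\end{equation}
The windows are therefore disjoint in time and occur in order. In any round, at most one stage is inside its window, the earlier stages have been decided, and the later stages are predicted by fair coins. Hence a prediction never depends on the current round or on later ones. Note also that $Q_i$ is not needed until window $i$ opens.

\subsection{Discussion on Hardware Implementation}
\label{sec:hw}

In an \emph{exchange}, a processor sends its latest decision to its children and receives their next predictions. The first exchange only collects $Q_1$. Each child sends and receives $O(W)$ bits, because at most one prediction in a round is different from $0$, $1/2$ and $1$.

The times at which decisions are made depend on the noise, whereas a mesh decoder needs a fixed schedule. We therefore give each processor a fixed sequence of \emph{slots}, numbered from $0$. It performs an exchange in slot $0$ and in every slot in which it has an undelivered decision. In the other slots, it trades dummy messages of the same length with its children. The top processor has $T_J+1$ slots. Every other processor has a slot inside its parent's slots $0,q',2q',\dots$ and inside its parent's last slot, where
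\[
q':=q-5\Delta .
\]
The child's slot falls between the parent's message and the child's reply. By~\eqref{eq:gap}, at least $q'$ rounds lie between two consecutive windows, and the parent delivers at most one round per slot. So a processor always has a slot in which to deliver $\widehat V_i$ and obtain $Q_{i+1}$ before the latter is needed. The last slots deliver the last decisions, and the decisions at level $0$ are the output.

To spread the traffic, we let each processor move along the diagonal of its block. If a processor of level $j$ has $K_j$ slots, it passes its state to the next diagonal site after every $\lceil K_j/q^j\rceil$ of them. Messages between a parent and a child follow the row of the parent's current site and the column of the child's current site.

\subsection{Main Theoretical Results}

\begin{theorem}[General channels]\label{thm:main}
There is an absolute constant $\eps_0>0$ with the following property. For every BMS channel of capacity $C$ and every $0<\eps\le\eps_0$, there are a binary linear code of length $n\le\eps^{-2}\log^{O(1)}(1/\eps)$ and a mesh decoder such that:
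\begin{enumerate}[(a)]
\item the rate is at least $C-\eps$, and the block error probability is at most $\eps$;
\item the traffic of every link is $O(\log^{16}(1/\eps))$.
\end{enumerate}
The implied constants are absolute.
\end{theorem}

\paragraph{Remarks:}
The bound in (b) covers the whole decoding, so the decoder spends $O(\log^{16}(1/\eps))$ bit-meters per code bit. Consider a fixed binary symmetric channel with $0<C<1$. By~\eqref{eq:grover}, the least number of bit-meters per information bit, at gap and block error probability $\eps$, is then $\log^{\Theta(1)}(1/\eps)$. We have not tried to optimize the exponent $16$.

The theorem does not charge for local computation. Steps 2 and 3 range over $2^{n_i}$ vectors, which is quasi-polynomial in $1/\eps$. On the erasure channel these steps are linear algebra, and computation can be counted too.

\begin{theorem}[Erasure channels]\label{thm:bec}
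For every binary erasure channel, the decoder of Theorem~\ref{thm:main} can be realized by an acyclic Boolean circuit of area $n\log^{O(1)}(1/\eps)$.
\end{theorem}

\paragraph{Remarks:}
Each wire of this circuit carries one bit per codeword. Neither theorem gives a polylogarithmic bound on the product of area and time per bit, since the top processor makes $T_J\ge1/\eps$ decisions in sequence.

\section{Proof of the Main Results}
\label{sec:proof}

We study the decoder under an idealized law in which its predictions are exactly right. By induction on the level, we show that the deficits stay near their means and change slowly from one stage to the next. These two properties in turn keep the idealized law close to the true one. The letter $K$ denotes absolute constants that do not depend on $c_0$.

\subsection{Proof of Part (a) of Theorem~\ref{thm:main}}
\label{sec:parta}

We begin with the behavior of a single stage. Let $V\sim Q$ take values in $\F_2^k$, let $d=-\log Q(V)$, and let $Z=GV$ with $G$ invertible. Write $\ell(r)$ for minus the logarithm of the conditional probability of the observed bit $Z(r)$, given the preceding bits. Put $S(r)=\ell(1)+\dots+\ell(r)$, so that $S(k)=d$. Let $\rho$ be the first $r$ with $r-S(r)>\lambda$, or $\rho=k$ if there is none.

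\begin{lemma}\label{lem:hash}
In (a) and (b), let $G$ be uniform among invertible matrices and independent of $V$.
\begin{enumerate}[(a)]
\item Let $a$ be an integer and $u=\Prob(|d-a|>\Delta)$. On average over $G$, the bits $Z(r)$ with $r\le a-2\Delta$ are within distance $u+2^{-\Delta/2}$ of uniform. The most likely vector that agrees with the bits $r\le a+2\Delta$ differs from $V$ with probability at most $u+2^{-\Delta}$.
\item With probability at least $1-(3k+1)\delta$,
\begin{equation}\label{eq:three}
d\le k+\lambda,\qquad \max_r\ell(r)\le\lambda,\qquad \sum_{r>\rho}\ell(r)\le\lambda .
\end{equation}
\item For every fixed $G$, we have $\Expt\sum_{r\le\rho}(1-\ell(r))^2\le K\lambda$.
\end{enumerate}
\end{lemma}

\noindent The proof is in Appendix~\ref{app:hash}.

\paragraph{Idealized laws.}
For a block of level $j$, let $\Omega$ consist of its channel outputs and the frozen bits of its proper sub-blocks. The distribution $Q_i$ is a function of $\Omega$ and of the first $i-1$ vectors delivered to the children. We define two laws.
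\begin{itemize}
\item Under $P_j$, the channel outputs have the law induced by uniform inputs, and the frozen bits in $\Omega$ are independent fair coins. The stages are then drawn in order, with $V_i\sim Q_i$ given $\Omega,V_1,\dots,V_{i-1}$.
\item Under $P_j'$, the variable $\Omega$ has the same law. The frozen and live bits of the block are then drawn, stage by stage, from the predictions in steps 2 and 3.
\end{itemize}
Frozen bits precede their windows, and the prediction of a live bit depends only on $\Omega$, the frozen bits and earlier rounds. So $P_j'$ can also be generated in a different order: draw the frozen bits as fair coins, and then draw each round from the product of its predictions. Both orders give the same product of conditional probabilities. It follows that
\begin{equation}\label{eq:indep}
\text{under $P_{j+1}$, the $q^2$ children are independent and each has law $P_j'$.}
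\end{equation}

The law $P_j$ depends only on the choices made at levels below $j$. Under $P_j$, let $d_i=-\log Q_i(V_i)$. We \emph{choose} $m_i$ to be an integer nearest to $\Expt d_i$, and we set $e_i=d_i-m_i$ and $e_0=0$. Call level $j$ \emph{regular} if, for all $1\le i\le T_j$,
\begin{equation}\label{eq:reg}
\|e_i\|_2\le11(j+1)q
\quad\text{and}\quad
\Prob\big(|e_i|>A/2-1\ \text{ or }\ |e_i-e_{i-1}|>\Delta-1\big)\le\delta .
\end{equation}
Let $s_i^*$ be the sequence produced by step 4 with $V_i$ in place of $\widehat V_i$. Let $\ell_i$ and $\rho_i$ be the quantities of Lemma~\ref{lem:hash} for $Q_i$, $V_i$ and $G_i$.

\begin{lemma}\label{lem:couple}
Suppose that level $j\le J$ is regular. Then its matrices $G_i$ can be chosen, and $P_j$ and $P_j'$ can be coupled, so that the following hold on an event $\Good$ of probability at least $1-\eps^5$.
\begin{enumerate}[(i)]
\item Both sides have the same $\Omega$ and the same frozen and live bits, and $\widehat V_i=V_i$ for all $i$. In particular, $s_i=s_i^*$.
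\item For all $i$, we have $|e_i-e_{i-1}|\le\Delta-1$ and $|s_i-e_i|\le1/2$.
\item Every stage satisfies~\eqref{eq:three}.
\end{enumerate}
\end{lemma}

\noindent The proof is in Appendix~\ref{app:couple}. We use these matrices from now on. The next lemma is the main step.

\begin{lemma}\label{lem:reg}
Every level $0\le j\le J$ is regular.
\end{lemma}

\begin{proof}
At level $0$ we have $0\le d_1\le2\lambda$ almost surely, which gives~\eqref{eq:reg}. Suppose that level $j<J$ is regular, and consider one of its blocks under the coupling of Lemma~\ref{lem:couple}.

On the $P_j'$ side, let $y_i(r)$ be minus the logarithm of the probability predicted for the observed value of $Z_i(r)$. Extend this to all integers by setting $y_i(r)=1$ for $r\le0$, and $y_i(r)=0$ for free positions and for $r>n_i$. Let $c_t$ be the sum of $y_i(r)$ over the bits of round $t$. Almost surely,
\begin{equation}\label{eq:bounded}
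0\le c_t\le2W+2\lambda\le4W .
\end{equation}
By~\eqref{eq:indep}, the deficit of stage $t$ at level $j+1$ is
\begin{equation}\label{eq:sum}
D_t=\sum_{b=1}^{q^2}c^{\,b}_{t-o_b},
\end{equation}
where the sequences $c^{\,b}$ are independent copies of $c$ and each offset $o_b\in\{0,\dots,q-1\}$ occurs $q$ times. The same formula gives $D_0=0$.

On $\Good$, the deficit $d_i$ lies in $[0,n_i+\lambda]$ and is within $\Delta$ of $m_i+s_{i-1}$. So every integer before window $i$ is at most $n_i$, and every integer after it is positive. Consequently $y_i$ equals $1$ at all integers before the window and $0$ at all integers after it. Put
\[
u_i(t)=t-A-q(i-1),\qquad I_t=\{1\le i\le T_j: -A<u_i(t)\le A\}.
\]
On $\Good$ we then have
\begin{equation}\label{eq:ct}
c_t=\sum_{i\in I_t}y_i\big(m_i+u_i(t)\big)-a_t=\sum_{i=1}^{T_j}y_i\big(m_i+u_i(t)\big)-a_t' .
\end{equation}
Here $a_t=\#\{i\in I_t:m_i+u_i(t)\le0\}$ and $a_t'=a_t+\#\{i:u_i(t)\le-A\}$ are deterministic.

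\medskip\noindent\emph{Step 1: the standard deviation grows additively.}
Fix $t$. If $I_t$ is empty, then $c_t=0$. Otherwise fix $h\in I_t$. The set $I_t$ is an interval of at most $2W$ integers. By (ii), on $\Good$ we have $|s_{i-1}-e_h|\le2W\Delta=2q$ for all $i\in I_t$. Therefore
\[
y_i\big(m_i+u_i(t)\big)=\Ind\{u_i(t)\le e_h\}\qquad\text{unless } |u_i(t)-e_h|\le3q .
\]
The numbers $u_i(t)$ are spaced $q$ apart, so there are at most seven exceptions. Let $y_t^\circ$ be the value of $y$ for the bit of round $t$ that lies in a window, or $0$ if there is no such bit. The exceptions contribute a total error of at most $7+y_t^\circ$. Replacing $e_h$ by $0$ changes the sum of the indicators by at most $|e_h|/q+1$. Hence there is a constant $\kappa_t$ with $|\kappa_t|\le2W$ such that, on $\Good$,
\[
|c_t-\kappa_t|\le|e_h|/q+8+y_t^\circ .
\]
Under $P_j'$ the window bit is drawn from its prediction. Since
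\begin{equation}\label{eq:two}
p\log^2p+(1-p)\log^2(1-p)\le2\qquad(0\le p\le1),
\end{equation}
we have $\|y_t^\circ\|_2\le\sqrt2$. Using~\eqref{eq:bounded} outside $\Good$, we obtain
\[
\sqrt{\var(c_t)}\le\frac{\|e_h\|_2}{q}+8+\sqrt2+6W\eps^{5/2}\le11(j+1)+10 .
\]
The sum~\eqref{eq:sum} has $q^2$ independent terms, so
\begin{equation}\label{eq:var1}
\sqrt{\var(D_t)}\le11(j+1)q+10q .
\end{equation}
Rounding the mean adds at most $1/2$ to the norm. This proves the first half of~\eqref{eq:reg} at level $j+1$.

\medskip\noindent\emph{Step 2: consecutive deficits are close.}
We first show that $y_i$ is nearly a step function. Let $\rho_i^*$ be the point nearest to $\rho_i$ in the interval $[m_i+s_{i-1}-2\Delta,\,m_i+s_{i-1}+2\Delta]$. On $\Good$, the difference $y_i(r)-\Ind\{r\le\rho_i^*\}$ vanishes unless $r$ is in the window and $1\le r\le n_i$. For such $r$, it equals $\ell_i(r)-\Ind\{r\le\rho_i\}$ up to an error of $2\delta$. Indeed, by~\eqref{eq:three} the observed bit has conditional probability at least $\delta$, and rounding changes this probability by at most $\delta^2/2$. The last inequality in~\eqref{eq:three} now gives, on $\Good$,
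\[
\sum_{r\in\mathbb Z}\big(y_i(r)-y_i(r-1)\big)^2\le\Phi_i:=K\Big(\lambda^2+\sum_{r\le\rho_i}(1-\ell_i(r))^2\Big).
\]
By Lemma~\ref{lem:hash}(c), we have $\Expt[\Phi_i\mid\Omega,V_1,\dots,V_{i-1}]\le K\lambda^2$ under $P_j$.

Let $x_t=c_t-c_{t-1}+a_t'-a_{t-1}'$. By~\eqref{eq:ct}, on $\Good$,
\[
x_t=\sum_{i=1}^{T_j}\Big[y_i\big(m_i+u_i(t)\big)-y_i\big(m_i+u_i(t)-1\big)\Big].
\]
The $i$-th term vanishes unless $\tau_i-2\Delta<t\le\tau_i+2\Delta+1$. By~\eqref{eq:gap} these ranges are disjoint, so at most one term is nonzero.

Fix a set $\mathcal T$ of $q$ consecutive times. Let $E_i$ be the event that the $i$-th range, computed from $s_{i-1}^*$, meets $\mathcal T$. This event is determined by $\Omega,V_1,\dots,V_{i-1}$. The spacing in~\eqref{eq:gap} also holds for $s^*$, so at most two of the events $E_i$ occur. Outside $\Good$ we have $|x_t|\le KW$. Thus
\[
\sum_{t\in\mathcal T}\Expt\,x_t^2\le\sum_i\Expt\big[\Ind_{E_i}\Phi_i\big]+KqW^2\eps^5\le K\lambda^2 .
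\]
Each offset occurs $q$ times in~\eqref{eq:sum}, and so
\begin{equation}\label{eq:var2}
\var(D_t-D_{t-1})\le Kq\lambda^2 .
\end{equation}

\medskip\noindent\emph{Step 3: tail bounds.}
Consider a sum of independent terms, each within $B$ of its mean, with total variance at most $v$. By Bernstein's inequality, it deviates from its mean by $x$ or more with probability at most $2\exp(-x^2/(2v+Bx))$.

For $D_t$, take $x=A/4$ and $B=4W$. By~\eqref{eq:var1}, the exponent is at least $W^2/(KJ^2)\ge\lambda\log^2\lambda/K$. For $D_t-D_{t-1}$, take $x=\Delta/2$ and $B=8W$. By~\eqref{eq:var2} and~\eqref{eq:par}, the exponent is at least
\[
\frac{\Delta^2}{K(q\lambda^2+W\Delta)}\ge\frac{\Delta}{2KW\lambda^2}\ge\frac{c_0\lambda}{2K}.
\]
If $c_0$ is large and $\eps$ is small, both probabilities are at most $\delta/2$. Rounding the means changes the deviations by at most $1$. This proves the second half of~\eqref{eq:reg}.
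\end{proof}

\paragraph{Error probability.}
Let $X$ be uniform on $\F_2^n$, send it through the channel, and give the decoder the values of the constraints. Let $\gamma_j$ be the distance between $P_j$ and the true law of $(\Omega,V_1,\dots,V_{T_j})$ in a block of level $j$. Then $\gamma_0\le\delta^2\le\eps^5$. By Lemma~\ref{lem:couple}, the true joint law of $\Omega$ and the frozen and live bits is within $\gamma_j+\eps^5$ of $P_j'$. Different children are independent under the true law, so~\eqref{eq:indep} gives $\gamma_{j+1}\le q^2(\gamma_j+\eps^5)$. By induction,
\begin{equation}\label{eq:tv}
\gamma_j+\eps^5\le(j+2)\,q^{2j}\eps^5 .
\end{equation}

Say that a block \emph{fails} if its processor makes a wrong decision when it is given the true rounds. By Lemma~\ref{lem:couple}, this has probability at most $\gamma_j+\eps^5$. There are $n/q^{2j}$ blocks of level $j$, so the probability that some block fails is at most $(J+2)^2n\eps^5\le\eps$. Suppose that no block fails. The top processor has the true rounds, so it decides correctly and delivers the true rounds to its children. Continuing downward, every site outputs its true bit.

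Given the values of the constraints, $X$ is uniform on a coset of a linear code. Fix values for which the conditional error probability is at most $\eps$, and let $x_0$ be a word in that coset. To decode the linear code itself, the sites where $x_0$ equals $1$ apply the channel involution to their outputs and complement their estimates. This needs no communication and preserves the error probability.

\paragraph{Rate.}
Let $F$ be the number of frozen bits in all blocks, and again let $X$ be uniform on $\F_2^n$. By~\eqref{eq:tv} with $j=J$, the joint law of $Y$ and these bits is within distance $1/4$ of a law in which the bits are uniform and independent of $Y$.

Let $\mathcal S(Y)$ be the set of words with posterior probability at least $2^{-n(1-C)-3L}$. It has at most $2^{n(1-C)+3L}$ elements. By~\eqref{eq:two} and Chebyshev's inequality, it contains $X$ with probability at least $3/4$. So a uniform string of $F$ bits is the list of frozen bits of some word in $\mathcal S(Y)$ with probability at least $1/2$. This forces $F\le n(1-C)+3L+1$.

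By~\eqref{eq:size}, the top block has at most $2AT_J\le10AWL$ live bits. The rate is therefore at least $C-(10AW+4)/L\ge C-\eps$. \qed

\subsection{Proof of Part (b) of Theorem~\ref{thm:main}}

The numbers of slots satisfy $K_J=T_J+1$ and $K_j\le K_{j+1}/q'+2$. Since $q'=q(1-5/W)$ and $J\le W$, the bound~\eqref{eq:size} gives
\[
K_j\le\frac{K_J}{(q')^{J-j}}+4=O(Wq^j).
\]
Each processor thus stays at one site for $O(W)$ of its own slots, and hence for $O(Wq)$ slots of its parent.

Fix a level $j\ge1$ and consider the messages between the processors of that level and their children. They stay inside disjoint blocks, so each link serves at most one parent. A horizontal link is used only while the parent is in its row. This lasts $O(W)$ slots, each with $q^2$ children and $O(W)$ bits per child. A vertical link is used only by the $q$ children that meet its column, and only while the child's processor is in that column. This lasts $O(Wq)$ slots per child, with $O(W)$ bits per slot. In both cases the traffic is $O(W^2q^2)$.

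It remains to count the movement of the processors. A state consists of the current distribution $Q_i$, one decision, the live bits of $O(W)$ stages, and a few counters. It takes $O(Wq^2+WA)=O(W^2q^2)$ bits, and it crosses each link at most once. The matrices, the integers $m_i$ and the values of the constraints are fixed, so they need not be sent.

Summing over the levels, the traffic of a link is $O(JW^2q^2)=O(\lambda W^{10})=O(\lambda^{16})$. \qed

\subsection{Proof of Theorem~\ref{thm:bec}}

On the erasure channel, the probabilities at level $0$ lie in $\{0,1/2,1\}$. Suppose that all factors of $Q_i$ have this form. Then $Q_i$ is uniform on an affine subspace, and the conditional probabilities in step 2 again lie in $\{0,1/2,1\}$. By induction this holds at every level. Steps 2 and 3 are therefore Gaussian elimination on systems of size $\lambda^{O(1)}$. In step 4, the quantity $-\log Q_i(\widehat V_i)$ is the number of fair factors of $Q_i$, or is infinite if the system has no solution.

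A processor must also look up the fixed data of its current stages and rounds, and their indices depend on the inputs. We claim that at each point of the schedule, the number of decisions it has delivered is within $2W$ of a number that does not depend on the inputs. This is clear for the top processor. By~\eqref{eq:gap} and $|s_i|\le A/2$, the number of decisions made by a child after $t$ rounds is within $W$ of a fixed $(1/q)$-Lipschitz function of $t$. At most one of these is undelivered. An uncertainty of $2W$ for the parent thus gives an uncertainty of at most $2W/q+W+1\le2W$ for the child, which proves the claim. Each lookup is therefore a selection among $\lambda^{O(1)}$ built-in entries of $\lambda^{O(1)}$ bits.

It follows that every action of a processor is computed by $\lambda^{O(1)}$ gates. By the previous subsection, each site hosts $\lambda^{O(1)}$ actions. Use separate gates for each action and a separate wire for each transmitted bit. The resulting circuit is acyclic, because the schedule is fixed.

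Each site has become a circuit with $g=\lambda^{O(1)}$ gates and wires, including the wires to its four neighbors. Giving each gate and wire a constant number of private rows and columns lays it out in a square of side $O(g)$, with its terminals in prescribed order on the four sides. Tiling the $n$ squares gives area $n\lambda^{O(1)}$. \qed

\section{Conclusion}

A decoder can operate within $\eps$ of the capacity of any BMS channel while sending only polylogarithmically many bits over each link of a planar mesh. For the erasure channel, the entire circuit has polylogarithmic area per bit. The reason is that overlapping the stages of a successive decoder makes the fluctuations accumulate additively over the levels.

Our parameters are far from practical, and three questions remain. The exponent of the logarithm is not determined. For general channels, we do not know whether the local computation can also be made polylogarithmic. Finally, we do not know whether low traffic is compatible with low latency.

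\appendix

\section{Proof of Lemma~\ref{lem:hash}}
\label{app:hash}

For $v\ne v'$, the vector $G(v+v')$ is uniform among the nonzero vectors. So $Gv$ and $Gv'$ agree in their first $r\le k$ bits with probability at most $2^{-r}$, and they never agree in all $k$ bits.

\paragraph{Part (a).}
The first claim is the leftover hash lemma~\cite{ILL}, whose proof we recall. Let $r=\min(k,a-2\Delta)$, which we may assume is positive. Remove from $Q$ the atoms of mass greater than $2^{-(a-\Delta)}$. Their total mass is at most $u$. Call the remaining measure $Q^\circ$, and let $R$ be its image under the first $r$ rows of $G$. By the collision bound, the expected squared Euclidean distance from $R$ to the uniform measure of the same mass is at most $\sum_vQ^\circ(v)^2\le2^{-(a-\Delta)}$. By Cauchy--Schwarz, the expected $\ell^1$ distance is at most $2^{(r-a+\Delta)/2}\le2^{-\Delta/2}$. Restoring the removed atoms adds at most $u$ to the total variation distance.

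For the second claim, suppose that $d\le a+\Delta$. At most $2^{a+\Delta}$ vectors are at least as likely as $V$. Each of them, other than $V$, agrees with the given bits with probability at most $2^{-(a+2\Delta)}$. A union bound finishes the proof.

\paragraph{Part (b).}
The vectors with $d>k+\lambda$ have total mass at most $\delta$. Likewise $\Prob(\ell(r)>\lambda)\le\delta$ for each $r$. Next, $2^{-S(r)}$ is the mass of the vectors whose images agree with $Z$ in the first $r$ bits. For fixed $V$, its mean over $G$ is at most $2^{-d}+2^{-r}$. By Markov's inequality, except with probability $2k\delta$,
\[
S(r)\ge\min(r,d)-\lambda\qquad\text{for all } r\le k .
\]
If $\rho<k$, then $S(\rho)<\rho-\lambda$, so the minimum at $r=\rho$ must be $d$. Hence $\sum_{r>\rho}\ell(r)=d-S(\rho)\le\lambda$. If $\rho=k$, the sum is empty.

\paragraph{Part (c).}
Given the preceding bits, let $Z(r)$ equal $1$ with probability $p$. The conditional mean of $1-\ell(r)$ is $1-h_2(p)$, where $h_2$ is the binary entropy function. Its conditional second moment is $p\log^2(2p)+(1-p)\log^2(2-2p)$. Both expressions are continuous on $[0,1]$, vanish only at $p=1/2$, and vanish there to exactly second order. So the second is at most $K$ times the first. The event $\{r\le\rho\}$ is determined by the preceding bits. Summing over $r$ gives
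\[
\Expt\sum_{r\le\rho}(1-\ell(r))^2\le K\,\Expt\big[\rho-S(\rho)\big]\le K(\lambda+1),
\]
because $r-S(r)$ increases by at most one at each step. \qed

\section{Proof of Lemma~\ref{lem:couple}}
\label{app:couple}

Write $T=T_j$, and let $\mathcal R$ be the event that $|e_i|\le A/2-1$ and $|e_i-e_{i-1}|\le\Delta-1$ for all $i$. By regularity, $P_j(\mathcal R)\ge1-T\delta$. On $\mathcal R$, induction on $i$ shows that an integer nearest to $e_i$ satisfies both limits in step 4. Hence $|s_i^*-e_i|\le1/2$ and $|d_i-m_i-s_{i-1}^*|\le\Delta$.

Draw the matrices $G_i$ independently and uniformly. Neither $P_j$ nor $s^*$ depends on them. Condition on $\Omega,V_1,\dots,V_{i-1}$, and apply Lemma~\ref{lem:hash}(a) to $Q_i$ with $a=m_i+s_{i-1}^*$. The mean of $u$ is at most $T\delta$.

For fixed matrices, we couple the two laws stage by stage, starting from the same $\Omega$. Suppose that they agree on the first $i-1$ stages and that the decisions so far are correct. Both sides then have the same $Q_i$ and the same window. Their laws for the bits up to the end of the window differ in two ways: $P_j'$ makes the bits before the window uniform, and it rounds at most $4\Delta$ conditional probabilities. The distance between these laws is thus at most the distance in Lemma~\ref{lem:hash}(a) plus $4\Delta\delta^2$.

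Couple these bits optimally, and complete $V_i$ on the $P_j$ side from its conditional law. If the bits agree and $\widehat V_i=V_i$, then the remaining live bits of the stage agree as well. After a disagreement or a wrong decision, continue the two sides independently.

Let $\Good$ be the event that there is no disagreement or wrong decision, that $\mathcal R$ holds, and that every stage satisfies~\eqref{eq:three}. It implies (i), (ii) and (iii). By Lemma~\ref{lem:hash}(a) and (b), the probability of its complement, averaged over the matrices, is at most
\[
T\delta+\sum_{i=1}^T\Big(2T\delta+2^{-\Delta/2}+2^{-\Delta}+4\Delta\delta^2+(3n_i+1)\delta\Big)\le T^2\delta\,\lambda^{O(1)} .
\]
Since $T\le\eps^{-1}\lambda^{O(1)}$ and $\delta\le\eps^8$, this is at most $\eps^5$. Some choice of the matrices does at least as well as the average. \qed

\end{document}
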